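\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short Proof of Variance-Dependent Best-of-Both-Worlds\\
Regret Bounds for Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ito2022} gave a multi-armed bandit algorithm that has a variance-dependent
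regret bound in stochastic environments, tolerates corruption, and has data-dependent
bounds in adversarial environments. We give a short, self-contained proof of these
guarantees with the same leading constants. It rests on one inequality that is linear
in the squared prediction errors and has a free parameter for each arm. Each regret
bound follows by substituting values for the parameters, and one substitution covers
both the stochastic and the corrupted setting. The proof also lowers a secondary
constant from $O(\log^2\frac1\epsilon)$ to $O(\log\frac1\epsilon)$. One term of the
original statement needs a correction. For the original learning rate, the additive
term in the adversarial bound is $\Theta(K\log T\log\log T)$ in the worst case, rather
than $O(K\log T)$. After a constant shift in the learning-rate formula, which our proof
covers at the same time, the whole statement holds as printed.
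\end{abstract}

\section{Introduction}
A multi-armed bandit (MAB) problem is a game of $T$ rounds with $K$ arms. In round $t$,
a hidden loss vector $\ell(t)\in[0,1]^K$ is fixed, and the player picks an arm
$I(t)\in[K]=\{1,\dots,K\}$ and sees the single entry $\ell_{I(t)}(t)$. The goal is to
minimize the regret
\begin{align}
  R(T)=\max_{k\in[K]}R_k(T),\qquad
  R_k(T)=\E\Big[\sum_{t=1}^T\big(\ell_{I(t)}(t)-\ell_k(t)\big)\Big].
\end{align}

For i.i.d.\ losses, the optimal regret is logarithmic in $T$ \citep{lai1985}. An arm with
gap $\Delta_i$ and variance $\sigma_i^2$ need only contribute
$O((\sigma_i^2/\Delta_i+1)\log T)$ to it \citep{audibert2007}. For adversarial losses,
regret of order $\sqrt{KT}$ is unavoidable \citep{auer2002}. A best-of-both-worlds (BOBW)
algorithm \citep{bubeck2012} comes close to both rates without being told which case it
faces.

\citet{ito2022} obtained the first BOBW guarantee that adapts to the variances. Their
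leading term $4\sigma_i^2/\Delta_i$ is only twice that of the lower bound, and much of
their analysis goes into keeping this constant. They bound the regret by a sum of square
roots and logarithms of the expected pull counts, locate the maximizer of a related
concave function, solve a reduced problem in closed form, and estimate the solution.
A second argument of this kind treats corruption.

\subsection{Contribution of This Work}
We show that these optimization problems can be avoided. Let $A_i$ be the weighted sum
of squared prediction errors that drives the learning rate of arm $i$. We prove that, in
every environment and for all $b_1,\dots,b_K>0$,
\begin{align}
  \label{eq:linear}
  R(T)\le\sum_{i=1}^K\Big(h(b_i)\log T+\frac{\E[A_i]}{b_i}\Big)+O(K),
\end{align}
where $h$ is an explicit function with $h(b)\sim b$ as $b\to\infty$. It then remains to
choose the $b_i$.

The algorithm, recalled in Section~\ref{sec:alg}, has an input $\epsilon\in(0,1/2]$.
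We write it with a shift $s\in\{0,2/3\}$ in the learning rate. The case $s=0$ is exactly
the algorithm of \citet{ito2022}. The quantities $L^*$, $Q_\infty$ and $C$ below are
defined in Section~\ref{sec:setup}.

\begin{theorem}[cf.\ {\citealp[Theorem~1]{ito2022}}]
\label{thm:main}
Let $s\in\{0,2/3\}$. In a stochastic environment with a unique optimal arm $i^*$, we have
$R(T)\le\cR$, where
\begin{align}
  \label{eq:sto}
  \cR=\Bigg(2(1+\epsilon)+\sum_{i\ne i^*}
  \max\Big\{4\frac{\sigma_i^2}{\Delta_i}
  +c\log\Big(1+\frac{\sigma_i^2}{\Delta_i}\Big),\,2(1+\epsilon)\Big\}\Bigg)\log T
  +o(\log T)
\end{align}
and $c=O(\log\frac1\epsilon)$. If this environment is corrupted at level $C$, then
$R(T)\le\cR+O(\sqrt{C\cR})$. In every adversarial environment,
\begin{align}
  \label{eq:adv}
  R(T)\le\sqrt{K\log T\,\min\{T,4L^*,4(T-L^*),4Q_\infty\}}+
  \begin{cases}
    O(K\log T)&(s=2/3),\\
    O(K\log T\log\log T)&(s=0).
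  \end{cases}
\end{align}
\end{theorem}
Constants in $O(\cdot)$ depend at most on $\epsilon$. The $o(\log T)$ term also depends on
the uncorrupted loss distribution, but not on the corruption.
Table~\ref{table:steps} compares the two proofs.

\begin{remark}
\label{rem:correction}
\citet{ito2022} state \eqref{eq:adv} with $O(K\log T)$ for $s=0$. We do not prove that
version, because it is false: Proposition~\ref{prop:lower} shows that the factor
$\log\log T$ is necessary. The gap is in the first display of their Appendix~A.7. There,
a term of order $\log T\sum_i\log\beta_i(T+1)$ is absorbed into $O(K\log T)$ on the
grounds that $\beta_i(T+1)=O(T)$, which gives only $O(K\log^2T)$. Thus, for $s=0$,
Theorem~\ref{thm:main} is their theorem with this one term replaced by its correct order.
For $s=2/3$, it gives all of their bounds as printed.
\end{remark}

\begin{table}[t]
\caption{Steps of the regret analysis.}
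\label{table:steps}
\centering\small
\begin{tabular}{lll}
\toprule
Step&\citet{ito2022}&This paper\\
\midrule
Regret decomposition&auxiliary sequence of iterates&one potential\\
Learning rates&two telescoping sums, concave bound&one integral, linear bound\\
Prediction errors&online regression analysis&sample-variance recursion\\
Stochastic bound&localize and solve a maximization&substitute $b_i\approx2\sigma_i^2/\Delta_i$\\
Corrupted bound&second self-bounding argument&same substitution, rescaled\\
Adversarial bounds&separate steps for $Q_\infty$, $L^*$, $T-L^*$&substitute a common $b$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
The closest work is \citet{ito2022}. Their algorithm combines optimistic
follow-the-regularized-leader (OFTRL) \citep{rakhlin2013}, the logarithmic barrier
\citep{wei2018,ito2021}, and an entropy term in $1-p_i$ \citep{zimmert2019}. Our
Lemmas~\ref{lem:oftrl} and~\ref{lem:errors} are versions of their Lemmas~1--4, and we
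reprove them in full. The comparator, the separate use of the two parts of the
regularizer, and the estimate for the optimal arm are theirs. What we add is
Lemma~\ref{lem:linear}, the way it is applied, the shift $s$, and
Proposition~\ref{prop:lower}.

Several other tools are borrowed. The self-bounding technique is due to
\citet{gaillard2014}, \citet{wei2018} and \citet{zimmert2021}. In full-information
learning, it is a familiar idea to prove a second-order bound for all learning rates at
once and to choose the rate in the analysis \citep{koolen2015,koolen2016}. Comparing a
learning-rate sum with an integral is also standard \citep{gaillard2014,orabona2019}.
The sample-variance recursion is from \citet{welford1962}.

Variance-dependent BOBW bounds have since been obtained for semi-bandits
\citep{tsuchiya2023}, linear bandits \citep{ito2023} and Markov decision processes
\citep{li2026}. \citet{zhang2026} combines the optimal first-order bound with a
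stochastic bound that depends on the gaps only. \citet{lee2025} simplify the analysis
of Tsallis-INF at the price of larger constants. We know of no earlier simplification
that retains the constants in Theorem~\ref{thm:main}.

\section{Problem Setup}
\label{sec:setup}
Let $K\ge2$. As in \citet{ito2022}, the horizon $T\ge\max\{55,K\}$ is known. We write
$\gamma=\log T\ge4$. Let $N_i$ be the total number of pulls of arm $i$, and let
$P_i=\E[N_i]$. The $i$-th unit vector is $e_i$, and the all-ones vector is $\one$.

\paragraph{Stochastic environment}
The vectors $\ell(t)$ are independent draws from a distribution $\cD$ on $[0,1]^K$, whose
$i$-th coordinate has mean $\mu_i$ and variance $\sigma_i^2$. The arm $i^*$ minimizes
$\mu_i$, and $\Delta_i=\mu_i-\mu_{i^*}$. Uniqueness of $i^*$ means that
$\Delta_{\min}=\min_{i\ne i^*}\Delta_i>0$.

\paragraph{Adversarial environment}
Each $\ell(t)$ may depend arbitrarily on the earlier rounds. We put
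\[
  L^*=\min_{k\in[K]}\E\Big[\sum_{t=1}^T\ell_k(t)\Big],\qquad
  Q_\infty=\min_{\bar\ell\in[0,1]^K}
  \E\Big[\sum_{t=1}^T\|\ell(t)-\bar\ell\|_\infty^2\Big].
\]
The choice $\bar\ell=\frac12\one$ shows that $4Q_\infty\le T$.

\paragraph{Stochastic environment with adversarial corruption}
A vector $\ell'(t)\sim\cD$ is drawn independently of the past. An adversary sees it and
replaces it by $\ell(t)\in[0,1]^K$ before $I(t)$ is drawn. The corruption level is
$C=\E[\sum_t\|\ell(t)-\ell'(t)\|_\infty]$, and $\mu_i,\sigma_i^2,\Delta_i$ refer to $\cD$.
The stochastic environment is the case $C=0$.

\section{Algorithm}
\label{sec:alg}
Let $\cP$ be the set of probability vectors with all coordinates in $(0,1)$. Let
$\beta_0=1+\epsilon$ and
\[
  \phi(x)=x-1-\log x+\gamma\big(x+(1-x)\log(1-x)\big),\qquad
  w(x)=\min\Big\{1,\frac{2(1-x)}{\gamma x^2}\Big\}.
\]
In round $t$, the player draws $I(t)$ from
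\begin{align}
  p(t)=\argmin_{p\in\cP}F_t(p),\qquad
  F_t(p)=\Big\langle m(t)+\sum_{r<t}\hat\ell(r),\,p\Big\rangle
  +\sum_{i=1}^K\beta_i(t)\phi(p_i).
\end{align}
The minimizer exists and is unique, since $\phi$ is strictly convex and diverges at $0$.
The predictions and the unbiased loss estimates are
\begin{align}
  m_i(t)=\frac{\frac12+\sum_{r<t}\one[I(r)=i]\,\ell_i(r)}{1+\sum_{r<t}\one[I(r)=i]},
  \qquad
  \hat\ell_i(t)=m_i(t)+\frac{\one[I(t)=i]}{p_i(t)}\big(\ell_i(t)-m_i(t)\big).
\end{align}
The inverse learning rates are
\begin{align}
  \label{eq:beta}
  \beta_i(t)=s+\sqrt{(\beta_0-s)^2+\frac1\gamma\sum_{r<t}\alpha_i(r)},\qquad
  \alpha_i(t)=\one[I(t)=i]\big(\ell_i(t)-m_i(t)\big)^2w(p_i(t)).
\end{align}
For either value of $s$, the sequence $\beta_i(t)$ starts at $\beta_0$ and is
nondecreasing, and $\alpha_i(t)\in[0,1]$. We set $A_i=\sum_{t=1}^T\alpha_i(t)$.

\section{Regret Analysis}
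This section derives Theorem~\ref{thm:main} from three lemmas, which are proved in
Appendix~\ref{app:lemmas}.

\subsection{Overview of the analysis}
Consider the following decreasing functions of $\beta>1$:
\begin{align}
  \label{eq:g}
  g(\beta)=\beta\log\frac{\beta}{\beta-1}-1=\sum_{n\ge1}\frac1{(n+1)\beta^n},\qquad
  \kappa(\beta)=g(\beta)+\frac1{2(\beta-s)}.
\end{align}
Each unit of error $\alpha_i(t)$ adds at most $\kappa(\beta_i(t))$ to the regret. The
part $g$ pays for stability, and the rest pays for the growth of the regularizer. This
price starts at $\kappa_0=\kappa(\beta_0)=O(\log\frac1\epsilon)$ and falls to zero as
errors accumulate. It therefore exceeds a flat price $1/b$ only during an initial
stretch, and the total excess is bounded by an integral that does not depend on the
losses. This gives \eqref{eq:linear}.

In the stochastic setting, a pull of arm $i$ produces an error of about $\sigma_i^2$.
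At the flat price $\Delta_i/(2\sigma_i^2)$, the errors cost half of the regret itself,
and this half can be moved to the left-hand side. In the adversarial setting, all arms
get the same price.

\subsection{Analysis for OFTRL}
Define the cost of arm $i$, its penalty plus its stability terms, by
\[
  S_i=\gamma\beta_i(T+1)+\sum_{t=1}^T\alpha_i(t)\,g(\beta_i(t)).
\]

\begin{lemma}
\label{lem:oftrl}
In every environment and for every arm $k$,
\[
  R_k(T)\le K+\E\Big[\sum_{i=1}^KS_i-\frac12\sum_{i\ne k}\beta_i(T+1)\Big].
\]
\end{lemma}
The negative term is needed only for the case $s=0$ of \eqref{eq:adv}. Now put
\[
  \theta=\tfrac23-s,\qquad c_0=4+3\kappa_0,\qquad
  h(b)=\max\{\beta_0,\ b+c_0\log(1+b)\}.
\]

\begin{lemma}
\label{lem:linear}
On every sample path, for every arm $i$ and every $b>0$,
\[
  S_i\le\frac{A_i}b+\kappa_0+\gamma\min\big\{h(b),\ b+3+\theta\log(1+b)\big\}.
\]
\end{lemma}
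These two lemmas give \eqref{eq:linear}, with $K(1+\kappa_0)$ as the $O(K)$ term. The
last lemma bounds the errors.

\begin{lemma}
\label{lem:errors}
For every arm $i$ and every $\bar\ell_i\in[0,1]$,
\begin{align}
  A_i&\le\sum_{t=1}^T\one[I(t)=i]\big(\ell_i(t)-\bar\ell_i\big)^2+\frac14+\log(1+N_i),
  \label{eq:err1}\\
  \E[A_i]&\le\frac2{\sqrt\gamma}\sum_{j\ne i}P_j.
  \label{eq:err2}
\end{align}
\end{lemma}

\subsection{Stochastic setting (with adversarial corruption)}
We treat all $C\ge0$ at once. Write $R=R(T)$ and $G=\sum_i\Delta_iP_i$. Since $G$ is the
regret against $i^*$ under the uncorrupted losses, $G\le R+2C$. Choose
\[
  b_{i^*}=b_0:=\frac1{1+c_0},\qquad
  b_i=\max\Big\{b_0,\frac{2\sigma_i^2}{\Delta_i}\Big\}\quad(i\ne i^*).
\]
We have $h=\beta_0$ on $[0,b_0]$, and $\log(1+2z)\le2\log(1+z)$ for $z\ge0$. Hence
$2\sum_ih(b_i)$ is at most the coefficient of $\log T$ in \eqref{eq:sto}, with $c=4c_0$.

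For $i\ne i^*$, apply \eqref{eq:err1} with $\bar\ell_i=\mu_i$, together with
\[
  (\ell_i(t)-\mu_i)^2\le(\ell'_i(t)-\mu_i)^2+2\|\ell(t)-\ell'(t)\|_\infty,\qquad
  \tfrac14+\log(1+N_i)\le\log\gamma+N_i/\gamma.
\]
The second inequality follows from $\log x\le x-1$ at $x=(1+N_i)/\gamma$. For $i^*$, apply
\eqref{eq:err2}. Since $\ell'(t)$ is independent of $I(t)$, we obtain
\begin{align*}
  2\sum_{i=1}^K\frac{\E[A_i]}{b_i}
  &\le\sum_{i\ne i^*}\frac{2\sigma_i^2P_i}{b_i}
  +\frac2{b_0}\Big(2C+K\log\gamma+\frac3{\sqrt\gamma}\sum_{i\ne i^*}P_i\Big)\\
  &\le(1+\xi)G+\frac{4C+2K\log\gamma}{b_0},
  \qquad\text{where }\xi=\frac6{b_0\Delta_{\min}\sqrt\gamma}.
\end{align*}
For $\lambda\ge1$, concavity of the logarithm gives $h(\lambda b)\le\lambda h(b)$.
Therefore \eqref{eq:linear}, with the parameters $\lambda b_i$, yields
\begin{align}
  \label{eq:scaled}
  2R\le\lambda\cR_0+\frac{(1+\xi)(R+c_1C)}\lambda\qquad\text{for all }\lambda\ge1,
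\end{align}
where $c_1=2+4/b_0$ and
$\cR_0=2\gamma\sum_ih(b_i)+2K(1+\kappa_0)+2K(\log\gamma)/b_0$.

As $\xi\to0$ when $T\to\infty$, we can choose the $o(\log T)$ term in \eqref{eq:sto},
independently of the corruption, so that $(1+\xi)\cR_0\le\cR$. If $R\le\cR$, we are done.
Otherwise, take $\lambda=R/\cR_0$ in \eqref{eq:scaled} to get $R^2\le\cR(R+c_1C)$. Then
$(R-\cR)^2\le R(R-\cR)\le c_1C\cR$. In either case,
\[
  R\le\cR+\sqrt{c_1C\cR}.
\]
This is the corrupted bound, and for $C=0$ it is the stochastic bound.

\subsection{Adversarial setting}
We may assume that $R=R(T)\ge0$. Let $M=\min\{L^*,T-L^*,Q_\infty\}$, so that the square
root in \eqref{eq:adv} equals $2\sqrt{K\gamma M}$. The player's expected loss is $L^*+R$.
Hence $\E[\sum_t(\ell_{I(t)}(t)-\bar\ell_{I(t)})^2]$ is at most $L^*+R$ for $\bar\ell=0$,
at most $T-L^*-R$ for $\bar\ell=\one$, and at most $Q_\infty$ for the minimizer that
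defines $Q_\infty$. By \eqref{eq:err1},
\begin{align}
  \label{eq:sumA}
  \sum_{i=1}^K\E[A_i]\le M+R+2K\gamma.
\end{align}
Take $b=2+\sqrt{M/(K\gamma)}$. Lemma~\ref{lem:linear} gives
$S_i\le U_i:=A_i/b+\kappa_0+\gamma(b+3+\theta\log(1+b))$.

To use the negative term of Lemma~\ref{lem:oftrl}, we note that
$S_i-\frac12\beta_i(T+1)\le U_i-b/4$. This is clear if $\beta_i(T+1)\ge b/2$. Otherwise
$A_i\le\gamma b^2/4$ by \eqref{eq:beta}, and Lemma~\ref{lem:linear} at $b/2$ gives
$S_i\le U_i+A_i/b-\gamma b/2\le U_i-\gamma b/4$.

Since $K-1\ge K/2$, Lemma~\ref{lem:oftrl} now gives $R\le K+\sum_i\E[U_i]-Kb/8$. Using
\eqref{eq:sumA} and $\log(1+b)\le\log(8\gamma)+b/(8\gamma)$, we get
\[
  R\le K\gamma b+\frac{M+R}b+\omega,\qquad
  \omega=O(K\gamma)+\theta K\gamma\log(8\gamma).
\]
Solving for $R$ and using $b\ge2$, we conclude that
\[
  R\le K\gamma(b+2)+\frac M{b-1}+2\omega\le2\sqrt{K\gamma M}+4K\gamma+2\omega.
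\]
As $\theta=0$ for $s=2/3$, this proves both cases of \eqref{eq:adv} and completes the
proof of Theorem~\ref{thm:main}.\qed

\section{Regret Lower Bound for the Unshifted Learning Rate}
The following result plays no part in the proof of Theorem~\ref{thm:main}. It shows that
the correction described in Remark~\ref{rem:correction} cannot be avoided by any
analysis.

\begin{proposition}
\label{prop:lower}
Let $s=0$, fix $\epsilon\in(0,1/2]$, and let $K=\lceil\log^2T\rceil$. For every
sufficiently large $T$, there is an adversarial environment in which
\[
  R(T)\ge2\sqrt{KQ_\infty\log T}+\tfrac16K\log T\log\log T-O(K\log T).
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The logarithmic barrier reacts more strongly to
a loss below the prediction than to one above it. The adversary makes all large errors
point downward, and undoes their effect by tiny steps that hardly increase $Q_\infty$.
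The cubic part of the stability term, which is the term $1/(3\beta^2)$ in \eqref{eq:g},
then accumulates as real regret. The shift $s=2/3$ cancels this term in the proof of
Lemma~\ref{lem:linear}.

\section{Conclusion}
The variance-dependent, corrupted and data-dependent guarantees of \citet{ito2022} all
follow from comparing a decreasing price of prediction errors with a flat one. We have
not optimized the absolute constant in $c$, which \citet{ito2022} evaluate numerically
for $\epsilon=0.2$ outside their theorem. Proposition~\ref{prop:lower} concerns the
$Q_\infty$ bound, an adaptive adversary and a slowly growing $K$. We leave open whether
the factor $\log\log T$ is needed for $s=0$ when $K$ is fixed, or for the other three
entries of the minimum in \eqref{eq:adv}.

\appendix

\section{Omitted Proofs}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:oftrl}}
For $u,p\in(0,1)$, put $x=u/p$ and $y=(1-u)/(1-p)$. The Bregman divergence of $\phi$ is a
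sum of two nonnegative terms,
\[
  D(u,p)=(x-1-\log x)+\gamma(1-p)(y\log y-y+1).
\]
We first show that, for $|a|\le1<\beta$,
\begin{align}
  \label{eq:stab}
  a(1-u/p)-\beta D(u,p)\le a^2w(p)\,g(\beta).
\end{align}
If $w(p)=1$, drop the second term of $D$. What remains is maximized at
$x=\beta/(\beta+a)$, with value
$a-\beta\log(1+a/\beta)=\sum_{n\ge1}\frac{(-a)^{n+1}}{(n+1)\beta^n}\le a^2g(\beta)$.

If $w(p)<1$, then $\gamma p>1$, because $p\le1/\gamma$ would imply
$\gamma p^2\le p\le2(1-p)$. So $v=a/(\beta\gamma p)$ satisfies $|v|\le1$. Drop the first
term of $D$. What remains is $\beta\gamma(1-p)\big(v(y-1)-y\log y+y-1\big)$. It is
maximized at $y=e^v$, with value
\[
  \beta\gamma(1-p)(e^v-1-v)\le\beta\gamma(1-p)v^2=\frac{a^2w(p)}{2\beta}
  \le a^2w(p)\,g(\beta).
\]
This proves \eqref{eq:stab}.

Since $p(t)$ is an interior minimizer, all $u\in\cP$ satisfy
\begin{align}
  \label{eq:foc}
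  F_t(u)=F_t(p(t))+\sum_{i=1}^K\beta_i(t)D(u_i,p_i(t)).
\end{align}
Let $\Psi_t(u)=F_t(u)-\ip{m(t)}u$, and consider the potential $\Phi_t=\inf_{\cP}\Psi_t$.
Fix $t$, and write $p=p(t)$, $j=I(t)$ and $a=\ell_j(t)-m_j(t)$. As $\phi\ge0$ and
$\beta_i(t)$ is nondecreasing, \eqref{eq:foc} and \eqref{eq:stab} give, for all $u\in\cP$,
\begin{align*}
  \Psi_{t+1}(u)&\ge F_t(u)+au_j/p_j
  \ge F_t(p)+\beta_j(t)D(u_j,p_j)+au_j/p_j\\
  &\ge F_t(p)+a-\alpha_j(t)g(\beta_j(t))
  \ge\Phi_t+\ip{\hat\ell(t)}p-\alpha_j(t)g(\beta_j(t)).
\end{align*}
Take the infimum over $u$, sum over $t$, and use $\Phi_1\ge0$ and
$\Phi_{T+1}\le\Psi_{T+1}(u)$. For every $u\in\cP$, this gives
\[
  \sum_{t=1}^T\ip{\hat\ell(t)}{p(t)-u}
  \le\sum_{i=1}^K\Big(\beta_i(T+1)\phi(u_i)+\sum_{t=1}^T\alpha_i(t)g(\beta_i(t))\Big).
\]
Choose $u=(1-\frac KT)e_k+\frac1T\one$. By unbiasedness, the left-hand side has
expectation at least $R_k(T)-K$. For $i\ne k$, we have
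$\phi(u_i)=\phi(1/T)\le\gamma-1+(1+\gamma)/T\le\gamma-\frac12$. Since $\phi$ is convex
and $\phi(1)=\gamma$, we have $\phi\le\gamma$ on $[1/T,1]$, and in particular
$\phi(u_k)\le\gamma$.\qed

\subsection{Proof of Lemma~\ref{lem:linear}}
We drop the index $i$. By \eqref{eq:beta},
\[
  \alpha(t)=\gamma\int_{\beta(t)}^{\beta(t+1)}2(\beta-s)\,d\beta.
\]
In particular $\gamma(\beta(t+1)-\beta(t))\le\alpha(t)/(2(\beta(t)-s))$, and so
$S\le\gamma\beta_0+\sum_t\alpha(t)\kappa(\beta(t))$. The excess price
$f=\max\{\kappa-1/b,0\}$ is nonincreasing, and $\alpha(t)\le1$. Hence
\[
  \alpha(t)f(\beta(t))\le f(\beta(t))-f(\beta(t+1))
  +\gamma\int_{\beta(t)}^{\beta(t+1)}2(\beta-s)f(\beta)\,d\beta.
\]
Summing over $t$, we obtain
\[
  S\le\frac Ab+\kappa_0+\gamma(\beta_0+J),\qquad
  J=\int_{\beta_0}^\infty2(\beta-s)f(\beta)\,d\beta.
\]
The series in \eqref{eq:g} shows that $\kappa(\beta)\le1/(\beta-1)$, so $f$ vanishes beyond
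$1+b$. It also shows that
\[
  2(\beta-s)\kappa(\beta)
  =2+\sum_{n\ge1}\Big(\frac2{n+2}-\frac{2s}{n+1}\Big)\frac1{\beta^n}
  \le2+\frac\theta\beta+\sum_{n\ge2}\frac2{(n+2)\beta^n}.
\]
The integrand below is nonnegative on $(1,1+b]$, and therefore dominates
$2(\beta-s)f(\beta)$ there. Using $\sum_{n\ge2}\frac2{(n+2)(n-1)}=\frac{11}9$, we get
\[
  J\le\int_1^{1+b}\Big(2-\frac{2(\beta-1)}b+\frac\theta\beta
  +\sum_{n\ge2}\frac2{(n+2)\beta^n}\Big)d\beta
  \le b+\theta\log(1+b)+\frac{11}9.
\]
Thus $\beta_0+J\le b+3+\theta\log(1+b)$. If $b>1/\kappa_0$, this is at most $h(b)$,
because $\log(1+b)\ge\frac b{1+b}\ge\frac1{1+\kappa_0}$. If $b\le1/\kappa_0$, then $J=0$,
and again $\beta_0+J\le h(b)$.\qed

\subsection{Proof of Lemma~\ref{lem:errors}}
Let $x_0=\frac12$, and let $x_1,\dots,x_{N_i}$ be the observed losses of arm $i$. Let
$\bar x_n$ be the mean of $x_0,\dots,x_n$, so that $\bar x_{n-1}$ is the prediction of
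$x_n$. The quantities $V_n=\min_z\sum_{r=0}^n(x_r-z)^2$ satisfy $V_0=0$ and the
sample-variance recursion $V_n-V_{n-1}=(1-\frac1{n+1})(x_n-\bar x_{n-1})^2$. Hence
\[
  A_i\le\sum_{n=1}^{N_i}(x_n-\bar x_{n-1})^2
  \le V_{N_i}+\sum_{n=1}^{N_i}\frac1{n+1}
  \le\frac14+\sum_{n=1}^{N_i}(x_n-\bar\ell_i)^2+\log(1+N_i),
\]
which is \eqref{eq:err1}. Next,
$x\,w(x)=\min\{x,\frac{2(1-x)}{\gamma x}\}\le\frac2{\sqrt\gamma}(1-x)$. To see this, use
the first entry of the minimum when $x\le1/\sqrt\gamma\le1/2$, and the second otherwise.
Summing $\E[\alpha_i(t)]\le\E[p_i(t)w(p_i(t))]$ over $t$ gives \eqref{eq:err2}.\qed

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}
Throughout, $T$ is large. Let $B=\sqrt{K/\gamma}$, so that $\gamma=\Theta(K^{1/2})$ and
$B=\Theta(K^{1/4})$. Put $\eta=K^{-5}$, $\Delta=K^{-16}$, $\rho=K^{-19}$ and $u=\one/K$.
Call round $t$ \emph{calm} if $\|p(t)-u\|_1\le K^{-2}$. The adversary can compute $p(t)$
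and $m(t)$ from the past.

\paragraph{The environment}
There are three phases.
\begin{enumerate}
\item For $2K^{30}$ rounds, $\ell(t)=\frac12\one$. Here $p(t)=u$, $m(t)=\frac12\one$ and
all $\alpha_i(t)$ vanish. If some arm is pulled fewer than $K^{30}$ times, Phase~2 is
skipped.
\item In a calm round, $\ell(t)=0$ (a \emph{shock}). In any other round,
$\ell_i(t)=m_i(t)+\eta\,\one[p_i(t)>1/K]$ (a \emph{correction}). The phase ends just
before the first calm round that follows the $4K^2$-th shock, or just after the
$K^{10}$-th correction, whichever is earlier.
\item In all remaining rounds $t\ge t_0$,
$\ell(t)=\bar\ell:=(\frac12-\Delta,\frac12+\Delta,\dots,\frac12+\Delta)$.
\end{enumerate}
Note that $t_0\le3K^{30}\le T/2$. Phase~2 has at most $2K^{10}$ rounds, and each moves one
prediction by at most $K^{-30}$. So $\|m(t)-\frac12\one\|_\infty\le\rho$ for $t\le t_0$,
and all losses lie in $[0,1]$. Comparing the losses with $\bar\ell$ gives
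\[
  Q_\infty\le2K^{30}\Delta^2+4K^2(\tfrac12+\Delta)^2+K^{10}(2\eta)^2=K^2+O(1).
\]
Hence $2\sqrt{K\gamma Q_\infty}\le2K\gamma B+O(1)$, and Theorem~\ref{thm:main} gives
$R(T)=O(K^2)$. Since $B\ge\sqrt\gamma$, it suffices to prove that
\begin{align}
  \label{eq:goal}
  R_1(T)\ge K\gamma\big(2B+\tfrac13\log B-O(1)\big).
\end{align}

\paragraph{A likely event}
Let $Z$ be the sum of $\ip{\hat\ell(t)}{p(t)-u}$ over all corrections. The first two
phases treat the arms symmetrically, and outside corrections they give all arms the same
loss. Their contribution to $R_1(T)$ is therefore $\E[Z]$. Each round of Phase~3
contributes a nonnegative amount, so $\E[Z]\le R(T)=O(K^2)$.

Each term of $Z$ is at least $-2\rho$, so $Z\ge-1$ always. Given the past, each term has
mean at least $(\eta/2-\rho)\|p(t)-u\|_1\ge K^{-7}/4$. The expected number of corrections
is thus $O(K^9)$.

Let $n_i$ be the number of shocks in which arm $i$ is pulled. Let $\cG$ be the event that
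Phase~2 is played, has fewer than $K^{10}$ corrections, and satisfies
$|n_i-4K|\le K^{3/4}$ for all $i$. Then $\Pr[\cG]=1-O(1/K)$. This follows from Markov's
inequality for the second condition and from Chernoff bounds for the other two. For the
third, each shock selects arm $i$ with conditional probability within $K^{-2}$ of $1/K$,
so the count in $4K^2$ shocks can be coupled between two binomial variables with means
$4K\pm4$.

A shock adds $\frac14+O(\rho)$ to the error sum of the pulled arm, as $w(p_i(t))=1$ in calm
rounds. All corrections together add at most $K^{10}\eta^2=1$. So, at the $n$-th shock in
which arm $j$ is pulled, $\beta_j(t)\le\bar\beta_n:=\sqrt{3+n/(4\gamma)}$. Moreover, on
$\cG$, the round $t_0$ is calm and $|\beta_i(t_0)-B|=O(1)$ for every $i$.

\paragraph{Regret in Phase 2}
We work on $\cG$. Let $E_t=F_t(u)-F_t(p(t))\ge0$. Since $\phi''=O(K^2)$ on
$[\frac1{2K},\frac2K]$, \eqref{eq:foc} gives $E_t=O(B/K^2)$ in calm rounds $t\le t_0$.
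Write $j=I(t)$ and $v=\hat\ell(t)+m(t+1)-m(t)$. For any $x\in\cP$, we have
$E_{t+1}\ge F_{t+1}(u)-F_{t+1}(x)$, which by \eqref{eq:foc} reads
\begin{align}
  \label{eq:energy}
  E_{t+1}\ge E_t-\sum_{i=1}^K\beta_i(t)D(x_i,p_i(t))+\ip v{u-x}
  +\big(\beta_j(t+1)-\beta_j(t)\big)\big(\phi(1/K)-\phi(x_j)\big).
\end{align}

In a correction, take $x=p(t)$. The increment of $\beta_j$ is at most $\eta^2/(2\gamma)$.
It is nonzero only if $p_j(t)>1/K$, and then $\phi(p_j(t))\le\gamma$. Hence
\begin{align}
  \label{eq:correction}
  \ip{\hat\ell(t)}{p(t)-u}\ge E_t-E_{t+1}-\eta^2.
\end{align}

In a shock, let $\beta=\beta_j(t)$ and $y=1/(2\beta-1)\in(0,1)$. Take $x_j=(1+y)/K$, and
$x_i=(1-\frac y{K-1})/K$ for $i\ne j$. The last term of \eqref{eq:energy} is nonnegative,
since $\phi$ decreases on $(0,2/K]$. As the round is calm,
\[
  \ip v{u-x}=\tfrac y2+O(\tfrac1K),\qquad
  D(x_j,p_j(t))=y-\log(1+y)+O(\tfrac1K),
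\]
and $D(x_i,p_i(t))=O(K^{-2})$ for $i\ne j$. Therefore
\begin{align}
  \label{eq:shock}
  E_{t+1}+O(B/K)\ge\frac y2-\beta\big(y-\log(1+y)\big)
  =-\frac12-\beta\log\Big(1-\frac1{2\beta}\Big)\ge\frac1{8\beta}+\frac1{24\beta^2}.
\end{align}

Sum \eqref{eq:correction} from each shock to the next calm round, and apply
\eqref{eq:shock}. The error terms total $O(KB)=O(K\gamma)$. Comparing the sum over $n$
with an integral, in which $dn=8\gamma\beta\,d\beta$, we obtain on $\cG$
\begin{align}
  Z&\ge\sum_{j=1}^K\sum_{n=1}^{n_j}
  \Big(\frac1{8\bar\beta_n}+\frac1{24\bar\beta_n^2}\Big)-O(K\gamma)\nonumber\\
  &\ge K\gamma\int_2^{B-O(1)}\Big(1+\frac1{3\beta}\Big)d\beta-O(K\gamma)
  =K\gamma\big(B+\tfrac13\log B-O(1)\big).
  \label{eq:phase2}
\end{align}

\paragraph{Regret in Phase 3}
Condition on a history before $t_0$ that lies in $\cG$, and let
$B'=\min_i\beta_i(t_0)$, so that $|B'-B|=O(1)$. From now on, each prediction moves
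monotonically toward $\bar\ell_i$. Hence $\hat\ell_1(t)\le m_1(t)\le\frac12+\rho$, and
$\hat\ell_i(t)\ge m_i(t)\ge\frac12-\rho$ for $i\ne1$. For $i\ne1$, the variable
\[
  Y_i(t)=K^2+\sum_{r=t_0}^{t-1}\big(\hat\ell_i(r)-\hat\ell_1(r)+2\rho\big)
\]
is therefore at least $K^2$. Its mean is $K^2+2(\Delta+\rho)(t-t_0)$. We claim that
\begin{align}
  \label{eq:explore}
  1-p_1(t)\ge\sum_{i\ne1}\frac{B'}{Y_i(t)}.
\end{align}
The right-hand side is at most $B'/K\le\frac12$, so we may assume that $p_1(t)\ge\frac12$.
Optimality of $p(t)$ gives
\[
  \beta_1(t)\phi'(p_1(t))-\beta_i(t)\phi'(p_i(t))
  =m_i(t)-m_1(t)+\sum_{r<t}\big(\hat\ell_i(r)-\hat\ell_1(r)\big).
\]
This quantity is $O(BK)$ in the calm round $t_0$, and hence at most $Y_i(t)-K^2/2$ in
round $t$. From $\phi'(x)=1-1/x-\gamma\log(1-x)$, we get $\phi'(p_1(t))\ge0$ and
$\phi'(p_i(t))\le1+\gamma-1/p_i(t)$. It follows that
\[
  \frac1{p_i(t)}\le1+\gamma+\frac{Y_i(t)-K^2/2}{B'}\le\frac{Y_i(t)}{B'},
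\]
which proves \eqref{eq:explore}. By Jensen's inequality, the conditional regret
$2\Delta\sum_{t\ge t_0}\E[1-p_1(t)]$ of Phase~3 is at least
\[
  (K-1)B'\sum_{n=0}^{T-t_0}\frac{2\Delta}{K^2+2(\Delta+\rho)n}
  \ge(K-1)B'\frac\Delta{\Delta+\rho}\log\frac{\Delta T}{K^2}
  \ge K\gamma\big(B-O(1)\big),
\]
where we used $B\log K=O(\gamma)$. Add this to \eqref{eq:phase2}. Since
$\Pr[\cG]=1-O(1/K)$, while outside $\cG$ we have $Z\ge-1$ and nonnegative regret in
Phase~3, we obtain \eqref{eq:goal}.\qed

\end{document}
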